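# Reference Points and Learning with Multiple Recursive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent revises her reference points in response to gains and losses. Beggs (2015) showed that her valuations converge locally, with high probability, to a recursive utility if the gain-loss function is smooth and its certainty equivalent is translation-subinvariant. This paper drops both conditions, so that there may be many recursive utilities. Provided updates do not overshoot, valuations converge with probability one, from any given starting point, for all but countably many levels of the rewards. The possible limits are identified, and exceptional levels are shown to occur.

Keywords: reference points, recursive utility, stochastic approximation, cooperative dynamics

JEL Nos: C62, D83

## 1. Introduction

Beggs (2015) gives a learning foundation for the recursive preferences of Epstein and Zin (1989). His agent holds a value for each state and moves it in proportion to the gain or loss she feels when the next state is revealed. His Theorem 2 assumes that the gain-loss function is $C^1$ and that its certainty equivalent is translation-subinvariant. The Bellman equation then has one solution, and values starting near it converge to it with probability at least $1-\epsilon$. He leaves open whether convergence is global and whether subinvariance is needed. (A revised version appeared as Beggs (2022). Statements and numbering here refer to the discussion paper.)

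The second question is the harder one. Without subinvariance the Bellman equation can have several solutions, even for a risk-averse expected-utility maximizer, so there is no obvious candidate for the limit.

This paper shows that learning converges nonetheless. Fix the initial values and add a constant $c$ to all rewards. For all but countably many $c$, the values converge with probability one to a stable solution of the Bellman equation. Every neighborhood of every stable solution contains the limit with positive probability. No differentiability is required, and the step sizes need not be square-summable. Subinvariance turns out to govern whether the limit depends on luck, and the exact condition for this is found.

Global results for such rules have relied on a unique solution. Mihatsch and Neuneier (2002), Shen et al. (2014) and Beggs (2015, Theorem 3) use contraction arguments when gains depend only on the difference between outcome and reference point. Tsitsiklis (1994) also treats monotone nonexpansive operators with one fixed point. Thoppe et al. (2026) use monotonicity and homogeneity for exponential utility, where the fixed point is again unique.

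The closest results allowing several solutions are those of Benaïm (2000) and Benaïm and Faure (2012). For algorithms with steps $1/t$, the latter assume a smooth, cooperative and irreducible mean field, and martingale noise with uniformly positive definite covariance. They obtain convergence to an ordered arc of equilibria, and to a point if the field is analytic. Their result holds for every such field, whereas the one here excludes some parameter values. In return, convergence to a point is obtained without smoothness, irreducibility or non-degenerate noise, none of which the learning model guarantees.

Section 2 gives the mathematical background and Section 3 the model. Section 4 works through an example. Section 5 contains the main results. Section 6 states a general version and shows that the exceptions cannot be removed. Section 7 covers action choice and non-additive preferences, and Section 8 lists what remains open. Proofs are in the Appendix.

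## 2. Background

Vectors are compared coordinate by coordinate, and $x\ll y$ means strict inequality in every coordinate. Upper and lower limits are also taken by coordinate. The norm is the maximum norm, $\mathbf 1$ is the vector of ones, and a *box* is a set $[a,b]=\{x:a\le x\le b\}$.

A learning rule with small steps approximately follows a differential equation $\dot x=F(x)$. The mean field $F$ is *cooperative* if $F_i(x)\le F_i(y)$ whenever $x\le y$ and $x_i=y_i$.

Hirsch (1985, 1988) showed that, if such a field is smooth and irreducible, almost all bounded trajectories approach the set of equilibria. He compares the limit sets of ordered initial conditions and deduces that an ordered line contains only countably many bad ones. That counting idea is used below. The comparison on which it rests can fail without irreducibility (Sontag and Wang (2006)), and it concerns exact solutions rather than noisy ones. The new step here is a comparison between ordered *parameters*, which needs no irreducibility and survives small errors.

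## 3. General Model

The agent evaluates a fixed policy in the following environment:

- The states $s_0,s_1,\dots$ form an ergodic (irreducible and aperiodic) Markov chain on a finite set $S$, with any initial distribution.
- The transition probabilities are $p_{ss'}$ and the stationary probabilities are $\delta_s$.
- State $s$ yields the reward $R(s)$, and the discount factor is $\beta\in(0,1)$.

From given values $V_0\in\mathbb R^S$ she uses the rule of Beggs (2015, equation (28)):

$$V_{t+1}(s)=V_t(s)+\alpha_t\,1\{s=s_t\}\,\Psi\big(\beta V_t(s_{t+1}),\,V_t(s)-R(s)\big).\tag{1}$$

Here $\Psi(x,\mu)$ is the gain from outcome $x$ when the reference point is $\mu$.

**Assumption 1** *$\Psi$ is continuous, nondecreasing in $x$ and strictly decreasing in $\mu$. Moreover $\Psi(x,x)=0$ and $|\Psi(x,\mu)-\Psi(x,\mu')|\le K|\mu-\mu'|$.*

**Assumption 2** *The steps $\alpha_t\ge0$ are deterministic, $\sum_t\alpha_t=\infty$, and $\sum_t e^{-\lambda/\alpha_t}<\infty$ for every $\lambda>0$, where $e^{-\lambda/0}=0$.*

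Both are weaker than Beggs's assumptions. He also requires $\Psi$ to be Lipschitz in $x$, its slope in $\mu$ to be bounded away from zero, and $\sum\alpha_t^2<\infty$. The last condition in Assumption 2 is a familiar one (see Benaïm (1999)). It forces $\alpha_t\to0$, and it holds if $\sum\alpha_t^2<\infty$ or if $\alpha_t\log t\to0$.

The generalized certainty equivalent $GC(X)$ of a finite lottery $X$ is the unique $\mu$ with $E\Psi(X,\mu)=0$ (Chew (1989)). It is continuous and nondecreasing in the prizes and lies between the smallest and the largest. Let $GC_s$ denote it when $s'$ has probability $p_{ss'}$. A recursive utility is a solution of the Bellman equation

$$V=TV,\qquad TV(s)=R(s)+GC_s\big(\beta V(s')\big).\tag{2}$$

Every solution has $\|V\|\le\|R\|/(1-\beta)$. The mean field of (1) is

$$F_s(V)=\delta_s\sum_{s'}p_{ss'}\Psi\big(\beta V(s'),V(s)-R(s)\big).\tag{3}$$

It is cooperative, and $F_s(V)$ has the sign of $TV(s)-V(s)$.

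A *trap* is a box $[a,b]$ with $a\ll b$ and $F(a)\gg0\gg F(b)$. Equivalently, $Ta\gg a$ and $Tb\ll b$. Large cubes centered at zero are traps. Each trap has a solution in its interior, namely the increasing limit of $T^na$. A solution is *stable* if it lies in the interior of traps of arbitrarily small diameter.

Finally, a Borel set is *thin* if it meets every line with direction $v\gg0$ in at most countably many points. By Fubini's theorem, thin sets have Lebesgue measure zero.

## 4. Learning with Independent States

A simple case shows what to expect. Take two equally likely states, drawn independently, with $\beta=4/5$ and $R=(c-6,\ c+10)$. Let $\Psi(x,\mu)=U(x)-U(\mu)$, where $U(x)=\min(2x,x)$ is concave.

Any solution of (2) has the form $V=R+\mu\mathbf 1$, where

$$\mu=U^{-1}\big(E\,U(\beta(R+\mu))\big).\tag{4}$$

For $-2/5<c<2/3$ there are three roots:

$$\mu=-1+\tfrac32c,\qquad \mu=4-6c,\qquad \mu=8+4c.$$

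The right-hand side of (4) has slopes $3/5$, $6/5$ and $4/5$ at these points. An agent with low values sees next period's outcomes straddling the kink and charges a risk premium, which confirms her low values. An agent with high values charges none.

Suppose the steps are at most $1/2$. The results below imply that, for all but countably many $c$ in this range, learning converges to the first or the third solution. Each has positive probability, wherever the agent starts.

## 5. Learning in a Markov Environment

The main result is the following.

**Theorem 1** *Let Assumptions 1 and 2 hold and fix any $V_0$.*

*(i) Suppose $K\alpha_t\le1$ for all $t$. There is a thin set $N\subset\mathbb R^S$ such that, for every $R\notin N$, $V_t$ converges with probability 1 to a stable solution of (2), which may be random.*

*(ii) For every $R$, and without the bound on the steps, with probability 1 there are solutions $V^-$ and $V^+$ of (2) such that $V^-\le\liminf V_t\le\limsup V_t\le V^+$.*

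The bound in (i) is the analogue of $\alpha_t\le1$ in linear learning. It prevents an update from carrying the reference point past the outcome.

Part (ii) gives global convergence with probability 1 whenever the solution is unique. It therefore contains Theorems 2 and 3 and Corollary 1 of Beggs (2015). This consequence is in the spirit of Tsitsiklis (1994), and the main novelty lies in (i).

The idea is to compare two agents who see the same states but receive rewards $R\ll R'$. The second always has weakly higher values. Her extra reward also gives her some slack, so she stays above the first agent's path even when that path is replayed at a slightly different speed. The first agent returns repeatedly to each of her limit points. By replaying one such return at varying speeds, one finds that the second agent is above that limit point at *all* late dates. Hence

$$\limsup_t V_t^{R}\ll\liminf_t V_t^{R'}.\tag{5}$$

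The ranges of oscillation at different reward levels are thus disjoint, and only countably many can have positive length.

The next result identifies the limits.

**Theorem 2** *Let Assumptions 1 and 2 hold and fix any $V_0$.*

*(i) For every $R$ and every trap, there is positive probability that $V_t$ lies in the trap for all large $t$.*

*(ii) In the setting of Theorem 1(i), for $R\notin N$ the support of the distribution of $\lim V_t$ is the closure of the set of stable solutions.*

*(iii) Suppose in addition that each $GC_s$ is Lipschitz. Then for almost every $R$, (2) has finitely many solutions and $T$ is differentiable at each. For such a solution $V^*$, $P(V_t\to V^*)>0$ if and only if $DT(V^*)$ has spectral radius less than 1.*

The Lipschitz condition holds under Beggs's assumptions on $\Psi$. The proof of (i) follows the usual plan of reaching a set and then remaining in it (Benaïm (1999, Section 7)). The feature special to this model is that every solution can be approached from every starting point.

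It remains to ask when the limit is deterministic. Consider the condition

$$GC(X+\beta k)\le GC(X)+k\quad\text{for all finite lotteries }X\text{ and all }k>0.\tag{6}$$

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) Suppose (6) holds. For every ergodic chain and every $R$, the solution for rewards $R+c\mathbf 1$ is unique for all but countably many $c$. It is then the limit of $V_t$, with probability 1, from every $V_0$.*

*(ii) Suppose (6) fails. There is an environment with independent states, and a nonempty open set of rewards, for which there are two disjoint traps. From every $V_0$, each trap captures $V_t$ with positive probability.*

In Beggs's terminology, (6) is $d$-subinvariance with $d=1/\beta$, so the threshold in his Corollary 1 cannot be raised. His translation-subinvariance, $GC(X+k)\le GC(X)+k$ for $k>0$, is equivalent to (6) holding for every $\beta<1$. It is thus exactly the condition under which learned preferences are generically independent of luck in all environments and at all discount factors.

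## 6. Extensions

### 6.1 Other Monotone Rules

Theorem 1 is an instance of a general result. Let $z_t$ be an ergodic chain on a finite set $Z$ with stationary distribution $\nu$. Let $B\subset\mathbb R^d$ be a box, $O$ an open subset of a Euclidean space, and $H:B\times Z\times O\to\mathbb R^d$ a continuous function. Consider

$$x_{t+1}=x_t+\alpha_tH(x_t,z_t,r),\qquad F(x,r)=\sum_z\nu(z)H(x,z,r),\tag{7}$$

where neither $x_0\in B$ nor the chain depends on the parameter $r\in O$. Traps and stable zeros of $F(\cdot,r)$ are defined as before.

**Assumption 3** *(i) Each map $x\mapsto x+\alpha_tH(x,z,r)$ is nondecreasing and sends $B$ into itself. (ii) $H$ is nondecreasing in $r$, and $F(x,r)\ll F(x,r')$ whenever $r\ll r'$.*

**Theorem 4** *Let Assumptions 2 and 3 hold. For every $r$, with probability 1 all limit points of $x_t$ lie between two zeros of $F(\cdot,r)$. For $r$ outside a thin set, $x_t$ converges with probability 1 to a stable zero.*

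### 6.2 The Exceptional Rewards

Theorem 1(i) cannot be extended to all rewards, and "countably many" cannot be improved.

**Theorem 5** *There is a three-state chain for which the following hold with $\beta=1/2$. In each case $\Psi$ satisfies Assumption 1, is Lipschitz, and has slope in $\mu$ between $-3/2$ and $-1/2$.*

*(i) There are $\Psi$, $R$, $V_0$ and steps $\alpha_t=3/(t+n_0)\le1/K$ such that, with positive probability, $V_t$ does not converge.*

*(ii) Let $C\subset[0,1]$ be countable. There are $\Psi$ and $R$ such that, for each $c\in C$, with positive probability $V_t$ does not converge under rewards $R+c\mathbf 1$. This holds for every $V_0$ and all steps satisfying Assumption 2 with $\sum\alpha_t^2=\infty$.*

Part (i) uses the mechanism of Sontag and Wang (2006), in which two slowly vanishing coordinates drive a third back and forth.

## 7. Action Choice

Now let rewards $R(a,s)$ and transitions depend on an action $a$ from a finite set. Let $W(r,y)$ be an intertemporal aggregator, continuous and strictly increasing in both arguments on a product of open intervals. Write $\tilde W(r,\cdot)$ for the inverse of $W(r,\cdot)$. The optimality equation is

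$$Q(a,s)=W\Big(R(a,s),\,GC_{a,s}\big(\max_{a'}Q(a',s')\big)\Big).\tag{8}$$

The Q-learning rule of Beggs (2015, Section 7.2) changes only the entry $(a_t,s_t)$, adding to it

$$\alpha_t\Psi\Big(\max_{a'}Q_t(a',s_{t+1}),\ \tilde W\big(R(a_t,s_t),Q_t(a_t,s_t)\big)\Big).\tag{9}$$

Suppose actions are drawn from a fixed stationary policy which gives every action positive probability and makes the states ergodic.

**Assumption 4** *There are a box $[\underline Q,\overline Q]$ containing $Q_0$, an open set $O$ of rewards and a constant $\Lambda$ with $K\Lambda\alpha_t\le1$ for all $t$, such that for $R\in O$ and all $a,s,s'$:*

*(i) $\tilde W(R(a,s),\cdot)$ is defined and $\Lambda$-Lipschitz on $[\underline Q(a,s),\overline Q(a,s)]$;*

*(ii) $\tilde W(R(a,s),\underline Q(a,s))\le\max_{a'}\underline Q(a',s')$, and the reverse inequality holds for $\overline Q$.*

For $W(r,y)=r+\beta y$ and bounded $O$, any large cube satisfies (i) and (ii) with $\Lambda=1/\beta$.

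**Theorem 6** *Under Assumptions 1, 2 and 4, for all $R\in O$ outside a thin set, $Q_t$ converges with probability 1 to a stable solution of (8). It also converges with probability 1 for every $R\in O$ at which the solution in the box is unique.*

With one action this is learning of general Epstein-Zin utility. Neither subinvariance of $GC$ nor a contraction condition on $W$ is imposed.

## 8. Conclusion

Adjusting reference points leads to recursive preferences for almost all rewards, even when the Bellman equation does not determine those preferences uniquely. Identical agents in the same environment may then acquire different preferences through different experience.

Three questions remain open. First, the set $N$ may depend on the initial conditions and the steps, and no explicit description of it is given. In particular, the functions $\Psi$ in Theorem 5 are flat in $x$ on some regions, and more may be true when they are strictly increasing. Second, the proof of Theorem 1(i) uses the bound on the steps from the first period. Third, Theorem 6 does not cover experimentation that depends on current values, since agents with different rewards would then see different histories.

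## Appendix

Three lemmas about (7) are needed. Put $\tau_t=\sum_{n<t}\alpha_n$ and $z(u)=z_t$ for $u\in[\tau_t,\tau_{t+1})$. Define

$$\Delta_t=\sup\Big\{\Big|\int_\tau^{\tau+h}\big(1\{z(u)=z\}-\nu(z)\big)\,du\Big|:\ \tau\ge\tau_t,\ 0\le h\le1,\ z\in Z\Big\}.$$

The first two lemmas are versions of standard estimates.

**Lemma A1** *Under Assumption 2, $\max_yP(\Delta_t>\epsilon\mid z_t=y)\to0$ for each $\epsilon>0$, and $\Delta_t\to0$ with probability 1.*

*Proof.* Fix $\eta\in(0,1)$ and take $t$ so large that $\alpha_n\le\eta$ for $n\ge t$. Cut the dates from $t$ onwards into consecutive blocks $I$ with $\eta\le\sum_I\alpha_n\le2\eta$. Let $\alpha_I$ be the largest step in $I$. For given $z$, put $f=1_{\{z\}}-\nu(z)$ and $Y_I=\sum_I\alpha_nf(z_n)$.

By ergodicity there are $C_1$ and $\theta<1$ with $|E(f(z_n)\mid z_j)|\le C_1\theta^{n-j}$ for $n\ge j$. The martingale $E(Y_I\mid z_t,\dots,z_j)$, $j\in I$, therefore starts within $C_1\alpha_I/(1-\theta)$ of zero. Its increments are bounded by

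$$d_j=2C_1\sum_{n\in I,\,n\ge j}\alpha_n\theta^{n-j}.\tag{10}$$

Since $d_j\le2C_1\alpha_I/(1-\theta)$ and $\sum_jd_j\le4C_1/(1-\theta)$, one has $\sum_jd_j^2\le C_2\alpha_I$. For large $t$, Azuma's inequality gives

$$P(|Y_I|>\eta^2\mid z_t=y)\le2e^{-\lambda/\alpha_I},\qquad\lambda=\eta^4/(8C_2).$$

The probability that $|Y_I|>\eta^2$ for some $I$ and $z$ is thus at most $2|Z|\sum_{n\ge t}e^{-\lambda/\alpha_n}$, which tends to zero. Outside this event $\Delta_t\le5\eta$, because an interval of length at most 1 consists of at most $1/\eta$ whole blocks and two partial ones. The last claim follows since $\Delta_t$ is nonincreasing. ∎

Fix $r$ and suppose the iterates lie in $B$. Let $L$ bound $\|H(\cdot,z,r)\|$ on $B$ for all $z$, and let $\omega$ be a common modulus of continuity of these functions. Let $X$ be the piecewise-linear path with $X(\tau_t)=x_t$. Put $X^h(\tau)=h^{-1}\int_\tau^{\tau+h}X(u)\,du$, which is a $C^1$ curve in $B$.

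**Lemma A2** *If $0<h\le1$ and $\alpha_n\le h$ for $n\ge t$, then on $[\tau_t,\infty)$*

$$\|X^h-X\|\le Lh,\qquad\|\dot X^h-F(X^h,r)\|\le\omega(2Lh)+|Z|L\Delta_t/h.$$

*If $\alpha_t\to0$, $\Delta_t\to0$ and $x_t\to x^*$, then $F(x^*,r)=0$.*

*Proof.* $X$ is $L$-Lipschitz, which gives the first bound. Next, $\dot X^h(\tau)=(X(\tau+h)-X(\tau))/h$ is the average over $[\tau,\tau+h]$ of the terms $H(x_n,z_n,r)$ then in force. Each such $x_n$ is within $2Lh$ of $X^h(\tau)$, so replacing it by $X^h(\tau)$ costs at most $\omega(2Lh)$. Replacing the observed frequencies of $z$ by $\nu$ then costs at most $|Z|L\Delta_t/h$.

If $x_t\to x^*$, then $X^h\to x^*$ and $\dot X^h\to0$. Hence $\|F(x^*,r)\|\le\omega(2Lh)$ for every $h$. ∎

The third lemma is the key step.

**Lemma A3** *Let $F,G:B\to\mathbb R^d$ be continuous, with $F$ cooperative and $F\ll G$ on $B$. There is $\eta>0$ with the following property. If $x$ and $y$ are $C^1$ curves in $B$, defined on a common half-line, with*

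$$x\le y,\qquad\|\dot x-F(x)\|\le\eta,\qquad\|\dot y-G(y)\|\le\eta,$$

*then $\liminf y\ge\limsup x+\frac\eta2\mathbf 1$.*

*Proof.* Let $\gamma=\min_i\min_B(G_i-F_i)>0$. Let $L$ and $\omega$ be a bound and a modulus of continuity for $F$. Choose $\eta\in(0,1)$ with $\omega(\eta)+(L+3)\eta\le\gamma/2$.

*Step 1.* The first claim is that, if $x(\sigma)\le y(\tau)$, $\theta\in[1-\eta,1]$ and $u\ge2\eta/\gamma$, then

$$x(\sigma+\theta u)+\eta\mathbf 1\le y(\tau+u).\tag{11}$$

For $u\ge0$ write $v=x(\sigma+\theta u)$, $w=y(\tau+u)$ and $D(u)=\max_i(v_i-w_i)$. Suppose $|D(u)|\le\eta$ and that $i$ attains the maximum. Define $v'\in B$ by $v'_i=w_i$ and $v'_j=\min(v_j,w_j)$ for $j\ne i$. Then $\|v'-v\|\le\eta$, and cooperativity gives $F_i(v')\le F_i(w)$. Hence $F_i(v)\le G_i(w)-\gamma+\omega(\eta)$. As $\|\dot x\|\le L+1$,

$$\theta\dot x_i-\dot y_i\le F_i(v)-G_i(w)+(L+3)\eta\le-\gamma/2.$$

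So the right derivative of $D$ is at most $-\gamma/2$ whenever $|D|\le\eta$. Since $D(0)\le0$, it follows that $D(u)\le\max(-\eta,-\gamma u/2)$. This proves (11).

*Step 2.* Let $\hat x$ be a limit point of $x$. Choose $\sigma$ and $\ell\ge2\eta/\gamma$ such that $x(\sigma)$ and $x(\sigma+\ell)$ are both within $\eta/2$ of $\hat x$. Suppose $x(\sigma)\le y(\tau)$ and $u\in[\ell,\ell/(1-\eta)]$. Applying (11) with $\theta=\ell/u$ gives

$$y(\tau+u)\ \ge\ x(\sigma+\ell)+\eta\mathbf 1\ \ge\ \hat x+\tfrac\eta2\mathbf 1\ \ge\ x(\sigma).$$

The argument can therefore be repeated from $\tau+u$, with the same $\sigma$. Starting from $\tau=\sigma$, one obtains $y(\sigma+u)\ge\hat x+\frac\eta2\mathbf 1$ for all

$$u\in\bigcup_{n\ge1}\big[n\ell,\ n\ell/(1-\eta)\big].$$

Consecutive intervals overlap for large $n$, so the union contains a half-line. Thus $\liminf y\ge\hat x+\frac\eta2\mathbf 1$. Each coordinate of $\limsup x$ is attained at some limit point, and the lemma follows. ∎

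**Proof of Theorem 4**

Run (7) for all $r$ on the same path of the chain. By Assumption 3 and induction, $x_t(r)$ is nondecreasing in $r$. Assumption 3(i), at any date with $\alpha_t>0$, shows that $F(\cdot,r)$ is cooperative. Write $\underline x(r)$ and $\overline x(r)$ for the lower and upper limits of $x_t(r)$. Work on the event $\Delta_t\to0$, which has probability 1 and does not depend on $r$.

Let $r\ll r'$ and take $\eta$ from Lemma A3 for $F(\cdot,r)$ and $F(\cdot,r')$. Choose $h\le1$ with $Lh\le\eta/8$ and $\omega(2Lh)\le\eta/2$ for both parameters. The two smoothed paths are ordered, and by Lemma A2 they eventually satisfy the other hypotheses of Lemma A3. Each is within $\eta/8$ of the unsmoothed path, so

$$\overline x(r)\ll\underline x(r').\tag{12}$$

Fix $r$ and consider those $c$ with $r+c\mathbf 1\in O$. For each $i$, the intervals $[\underline x_i(r+c\mathbf 1),\overline x_i(r+c\mathbf 1)]$ are pairwise disjoint by (12). So for all $c$ outside a countable set, which may depend on the path, $x_t(r+c\mathbf 1)$ converges to some $x^c$. Call these $c$ good. By Lemma A2, $F(x^c,r+c\mathbf 1)=0$.

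Define the monotone limits

$$x^-=\lim_{c\uparrow0}\overline x(r+c\mathbf 1),\qquad x^+=\lim_{c\downarrow0}\overline x(r+c\mathbf 1).$$

Taking them along good values shows that both are zeros of $F(\cdot,r)$. By (12), $x^-\le\underline x(r)\le\overline x(r)\le x^+$. This proves the first assertion.

For good $c<0<c'$, (12) and Assumption 3(ii) give

$$x^c\ll x^-\le x^+\ll x^{c'},\qquad F(x^c,r)\gg0\gg F(x^{c'},r).$$

So if $x^-=x^+$, then $x_t(r)$ converges and the traps $[x^c,x^{c'}]$ shrink to its limit, which is therefore stable.

It remains to find an exceptional set that does not depend on the path. The function $m(r)=E\sum_i\overline x_i(r)$ is nondecreasing. Let $N$ be its set of discontinuities, which is Borel. If $r\notin N$, bounded convergence gives $E\sum_i(x_i^+-x_i^-)=0$, so $x^-=x^+$ with probability 1.

Finally, let $v\gg0$. For $c>0$ the box $[r-cv,r+cv]$ is a neighborhood of $r$. Hence $m$ is continuous at $r$ whenever its restriction to the line through $r$ with direction $v$ is continuous there. That restriction is monotone and has at most countably many discontinuities. So $N$ is thin. ∎

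**Proof of Theorem 1**

Take $z_t=(s_t,s_{t+1})$. This is an ergodic chain on the pairs with $p_{ss'}>0$, with $\nu(s,s')=\delta_sp_{ss'}$. Let $H(V,(s,s'),R)$ have $\Psi(\beta V(s'),V(s)-R(s))$ in coordinate $s$ and zeros elsewhere. The mean field is (3). Assumption 3(ii) holds because $\Psi$ is strictly decreasing in $\mu$ and every $\delta_s$ is positive.

If $K\alpha_t\le1$, then $\mu+\alpha_t\Psi(x,\mu)$ is nondecreasing in both arguments, so the update is nondecreasing in $V$. For an integer $M>\|V_0\|$ take $B=[-M\mathbf 1,M\mathbf 1]$ and $O=\{R:\|R\|<(1-\beta)M\}$. Since $\Psi(x,\mu)$ has the sign of $x-\mu$, the update moves the top corner of $B$ weakly down and the bottom corner weakly up. By monotonicity it maps $B$ into itself. Theorem 4 applies, and (i) follows on taking the union of the thin sets over $M$.

For (ii), choose $t_0$ with $K\alpha_t\le1$ for $t\ge t_0$. Condition on each of the finitely many histories up to $t_0$ and apply the first assertion of Theorem 4 from that date. This argument also shows that, for given $R$, all possible iterates lie in one deterministic cube. ∎

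**Proof of Theorem 2**

Let $B$ be a cube containing all possible iterates and the trap considered, with $L$ and $\omega$ as in Lemma A2.

*Step 1: every solution can be approached.* Let $A_t$ be the finite set of values that $V_t$ takes with positive probability. The set $A=\bigcap_t\overline{\bigcup_{n\ge t}A_n}$ is nonempty and compact. Given a solution $V^*$, let $v\in A$ be nearest to it. Suppose, for a contradiction, that $e=v-V^*\ne0$.

A certainty equivalent lies between the extreme prizes. So each $s$ has a successor $\sigma(s)$, with $p_{s\sigma(s)}>0$, such that

$$R(s)+\beta V^*(\sigma(s))-V^*(s)$$

is nonpositive if $e(s)\ge0$ and nonnegative if $e(s)<0$. Replacing $V^*$ by $v$ adds $\beta e(\sigma(s))-e(s)$ to this expression. Hence, whenever $|e(s)|=\|e\|$, the gain $\Psi(\beta v(\sigma(s)),v(s)-R(s))$ is nonzero and opposite in sign to $e(s)$.

Put $q_{ss'}=(1-\epsilon)1\{s'=\sigma(s)\}+\epsilon p_{ss'}$. This matrix has the same support as $p$, so it is ergodic. Let $F^q$ be its mean field. For small $\epsilon>0$, $F^q_s(v)$ is also nonzero and opposite in sign to $e(s)$ whenever $|e(s)|=\|e\|$. So there is $\kappa>0$ such that

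$$\|e+hF^q(v)\|\le\|e\|-\kappa h\quad\text{for all small }h>0.$$

Take histories of positive probability, of lengths $t_n\to\infty$, with $V_{t_n}\to v$. By Lemma A1 applied to $q$, they can be continued by allowed transitions so that $\Delta_{t_n}$, computed for $q$, tends to zero. Every finite part of these continuations has positive probability under $p$. Along them,

$$\|X(\tau_{t_n}+h)-V_{t_n}-hF^q(V_{t_n})\|\le h\,\omega(Lh)+|Z|L\Delta_{t_n}.$$

As the steps tend to zero, any limit point of $X(\tau_{t_n}+h)$ belongs to $A$. Its distance from $V^*$ is at most $\|e\|-\kappa h+h\omega(Lh)$, which is less than $\|e\|$ for small $h$. This contradiction shows that $V^*\in A$.

*Step 2: remaining in a trap.* Let $V^*$ be a solution in the interior of the trap $[a,b]$. Choose $\eta>0$ so small that $a'=a+\eta\mathbf 1$ and $b'=b-\eta\mathbf 1$ satisfy

$$F(a')\gg\eta\mathbf 1,\qquad F(b')\ll-\eta\mathbf 1,\qquad a'+2\eta\mathbf 1\ll V^*\ll b'-2\eta\mathbf 1.$$

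Choose $h\le1$ with $Lh\le\eta$ and $\omega(2Lh)\le\eta/2$. By Step 1 there are arbitrarily late dates $t$ and histories of positive probability with $\|V_t-V^*\|\le\eta$. If $t$ is late enough, all later steps are at most $h$, and by Lemma A1 the event $|Z|L\Delta_t/h\le\eta/2$ has conditional probability at least $1/2$.

On that event $X^h(\tau_t)$ is interior to $[a',b']$ and $\|\dot X^h-F(X^h)\|\le\eta$ thereafter. At a first contact with the boundary, say $X^h_s=b'_s$, cooperativity would give $\dot X^h_s\le F_s(b')+\eta<0$, which is impossible. Lower faces are treated in the same way. So $X^h$ stays in $[a',b']$, and $V_n\in[a,b]$ for all $n\ge t$. This proves (i). Part (ii) follows from (i), the definition of stability and Theorem 1(i).

*Step 3: the Lipschitz case.* The solutions are the preimages of $R$ under the Lipschitz map $\Gamma(V)(s)=V(s)-GC_s(\beta V(s'))$. By Rademacher's theorem and the area formula (Evans and Gariepy (1992, Chapter 3)), $\Gamma$ is differentiable almost everywhere and, for measurable $\mathcal E$,

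$$\int_{\mathcal E}|\det D\Gamma|\,dV=\int\#\big(\mathcal E\cap\Gamma^{-1}(R)\big)\,dR.$$

Apply this to cubes, recalling that $\|V\|\le\|R\|/(1-\beta)$ at a solution. Apply it also to the set where $D\Gamma$ is undefined or singular. It follows that, for almost every $R$, there are finitely many solutions, and at each of them $J=DT(V^*)$ exists and $I-J$ is invertible. Since $J$ is nonnegative, its spectral radius $\rho$ is an eigenvalue with a nonnegative eigenvector. In particular $\rho\ne1$.

If $\rho<1$, put $w=(I-J)^{-1}\mathbf 1\gg0$. Then

$$T(V^*\pm\epsilon w)-(V^*\pm\epsilon w)=\mp\epsilon\mathbf 1+o(\epsilon),$$

so $V^*$ is stable.

If $\rho>1$, take $w\ge0$ with $\|w\|=1$ and $Jw=\rho w$. There is $\epsilon_0>0$ such that $T(V^*+\epsilon w)\ge V^*+\epsilon w$ for $0\le\epsilon\le\epsilon_0$. This follows from differentiability where $w(s)>0$ and from monotonicity of $T$ elsewhere. Suppose a trap $[a,b]$ of diameter at most $\epsilon_0$ contains $V^*$, and take the largest $\epsilon$ with $V^*+\epsilon w\le b$. In a coordinate where equality holds,

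$$b(s)\le T(V^*+\epsilon w)(s)\le Tb(s)<b(s),$$

which is absurd. So $V^*$ is not stable.

Since $N$ has measure zero and the set of solutions is finite, (iii) now follows from (ii). ∎

**Proof of Theorem 3**

(i) Let $V$ and $V'$ be solutions at levels $c<c'$, and let $k=\max_s(V(s)-V'(s))$. If $k\ge0$, monotonicity and (6) give, for every $s$,

$$V(s)\le R(s)+c+GC_s(\beta V'(s'))+k=V'(s)+k-(c'-c).$$

This contradicts the definition of $k$, so $V\ll V'$. For each $s$, the intervals spanned by the solution values $V(s)$ at different levels are therefore disjoint. All but countably many are single points. Convergence follows from Theorem 1(ii).

(ii) Let $X$ and $k$ violate (6), where $X$ takes the value $x(s)$ with probability $p_s>0$. Draw states independently with these probabilities. The function $\phi(u)=GC(X+\beta u)-u$ has $\phi(0)<\phi(k)$. Also $\phi(u)\to\mp\infty$ as $u\to\pm\infty$, since $\beta<1$.

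Choose $\phi_0\in(\phi(0),\phi(k))$ and put $R=x/\beta-\phi_0\mathbf 1$ and $V^u=x/\beta+u\mathbf 1$. Then $TV^u-V^u=(\phi(u)-\phi_0)\mathbf 1$. For large $n$, $[V^{-n},V^0]$ and $[V^k,V^n]$ are disjoint traps, and they remain traps for nearby rewards. Apply Theorem 2(i). ∎

**Proof of Theorem 5**

*Construction.* Let $p_{ii}=1/2$ and $p_{ij}=1/4$ for $i\ne j$, so that $\delta_i=1/3$. For a large constant $M$ put

$$\xi=M(0,4,16),\qquad\zeta=p\xi=M(5,6,9),\qquad R=2\xi-\zeta.$$

Use the coordinates $u=V-2\xi$.

Let $g_{ij}$ be any nondecreasing Lipschitz functions on $[-4,4]$. Choose compactly supported Lipschitz functions $d_{ij}$ such that $y+d_{ij}(y)$ is nondecreasing and equals $g_{ij}(2y)/p_{ij}$ for $|y|\le2$. Choose a compactly supported Lipschitz $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-5,5]$, with $\sup|\chi'|\cdot\max_{ij}\sup|d_{ij}|\le1/2$. These choices do not depend on $M$. Set

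$$\Psi(x,\mu)=x-\mu+\sum_{i,j}\chi(\mu-\zeta_i)\,d_{ij}(x-\xi_j).$$

For large $M$ the nine terms in the sum have disjoint supports which miss the diagonal. So $\Psi$ has the properties stated.

Take rewards $R+c\mathbf 1$ with $c\in[0,1]$. When $\|u\|\le4$, the gain on a transition from $i$ to $j$ is $\xi_j-\zeta_i+c-u(i)+g_{ij}(u(j))/p_{ij}$. Hence

$$3F_i=c-u(i)+\sum_jg_{ij}(u(j)).\tag{13}$$

*Part (i).* Take $c=0$. Let $g(y)=2y$ for $y\le0$ and $g(y)=2y+y\cos\log y$ for $y>0$. This function is increasing and Lipschitz. Put $g_{31}=g_{32}=g$ and $g_{33}(y)=y$. Put $g_{11}(y)=g_{22}(y)=y-y|y|$ on $[-1/2,1/2]$, extended by constants. Let the other $g_{ij}$ vanish. For $|u(1)|,|u(2)|\le1/2$ and $|u(3)|\le4$, (13) becomes

$$3F(u)=\big(-u(1)|u(1)|,\ -u(2)|u(2)|,\ g(u(1))+g(u(2))\big).\tag{14}$$

Label dates by $n=t+n_0$, write $\ell_n=\log n$, and start from $u_{n_0}=(1/\ell_{n_0},-1/\ell_{n_0},\sin\log\ell_{n_0})$. Let

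$$\varepsilon_n(z)=\sum_{k\ge n}\frac3k\big(1\{z_k=z\}-\nu(z)\big).$$

Apply the martingale estimate of Lemma A1 to a partial sum of this series. The initial value is $O(1/n)$, and (10) gives $\sum d_j^2=O(1/n)$. For large $n$ the partial sum thus exceeds $n^{-1/3}$ in absolute value with probability at most $2\exp(-\lambda n^{1/3})$, for some $\lambda>0$ and uniformly in its length. So the series converges in probability and its sum obeys the same bound. For large $n_0$, with probability at least $1/2$, $|\varepsilon_n(z)|\le n^{-1/3}$ for all $n\ge n_0$ and all $z$.

On this event use the perturbed iterates $w_n=u_n+\sum_z\varepsilon_n(z)H(u_n,z)$, a device found in Kushner and Yin (1997). They satisfy

$$w_{n+1}-w_n=\frac3nF(u_n)+\sum_z\varepsilon_{n+1}(z)\big(H(u_{n+1},z)-H(u_n,z)\big)=\frac3nF(w_n)+O(n^{-4/3}),$$

and $w_n-u_n=O(n^{-1/3})$. The constants do not depend on $n_0$, since $H$ is Lipschitz and the iterates stay in a fixed cube. Consider the three errors

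$$\frac1{w_n(1)}-\ell_n,\qquad\frac1{w_n(2)}+\ell_n,\qquad w_n(3)-\sin\log\ell_n.$$

While all are at most $1/2$ in absolute value, (14) applies at $w_n$. The first two then change by $O(\ell_n^2n^{-4/3})$ per period. Moreover

$$g(w_n(1))+g(w_n(2))=\frac{\cos\log\ell_n}{\ell_n}+O(\ell_n^{-2}),$$

so the third changes by $O(1/(n\ell_n^2))$. The initial errors, and the sums of these bounds over $n\ge n_0$, tend to zero as $n_0\to\infty$. By induction, for large $n_0$ all three errors remain at most $1/2$ in absolute value. Hence $\limsup u_n(3)\ge1/2$ and $\liminf u_n(3)\le-1/2$.

*Part (ii).* Enumerate $C$ as $c_1,c_2,\dots$ and let $f$ be the generalized inverse of $c\mapsto c+\sum_{n:c_n\le c}2^{-n}$. Then $f$ is nondecreasing and 1-Lipschitz, $y-1\le f(y)\le y$, and $f$ equals each $c_n$ on an interval of positive length. Put $g_{11}(y)=y-f(y)$ and let the other $g_{ij}$ vanish.

Fix $c\in C$. By (13) the cube $\|u\|\le4$ is a trap. By Theorem 2(i), $u_t$ eventually stays in it with positive probability. Work on that event.

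Write $u_t(1)$ as a martingale plus the sum of its conditional expected increments. The latter increments eventually equal $\alpha_t1\{s_t=1\}(c-f(u_t(1)))$. The martingale has bounded increments, and for large $M$ their conditional variances are eventually at least $\alpha_t^21\{s_t=1\}$. State 1 always has conditional probability at least $1/4$, so by Lévy's conditional Borel-Cantelli lemma these variances have infinite sum. A martingale with bounded increments is almost surely unbounded both above and below where its conditional variances have infinite sum.

Suppose $u_t(1)$ converged. Since $f$ is monotone and equals $c$ on an interval of positive length, $c-f(u_t(1))$ would be eventually nonnegative or eventually nonpositive. The martingale would then be bounded on one side, a contradiction. ∎

**Proof of Theorem 6**

Take $z_t=(s_t,a_t,s_{t+1})$, which is ergodic on the possible triples, and define $H$ by (9). It is continuous. Since $K\Lambda\alpha_t\le1$, the expression $q+\alpha_t\Psi(x,\tilde W(r,q))$ is nondecreasing in $q$ and $x$, so the update is nondecreasing in $Q$. By Assumption 4(ii) it moves $\underline Q$ weakly up and $\overline Q$ weakly down, so it preserves the box.

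The function $\tilde W$ is strictly decreasing in the reward, and every pair $(a,s)$ has positive stationary probability. Hence Assumption 3(ii) holds. The zeros of the mean field are the solutions of (8) in the box, and Theorem 4 gives both claims. ∎
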